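# A Short Proof of the Generalization Bound for Learning with a Concurrent Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A model deployed in a real system often has to obey rules about which outputs are allowed for which inputs. A concurrent verifier enforces such rules by overriding the model. Nishino, Nakamura, and Yasuda proved that the standard Rademacher margin bound for multi-class classification remains valid, with the same constants, under any verifier. This paper gives a short proof of their theorem whose only outside ingredient is McDiarmid's inequality. One elementary inequality about a single example replaces ghost-sample symmetrization, Talagrand's lemma, and the lemmas on maxima and minima of function classes. Khintchine's inequality is not needed either. The same argument gives a bound that counts only permitted labels, and it reproves their theorem on structured prediction.

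## 1 Introduction

Small prediction error is often not the only demand on a learned model. Some input-output pairs may be forbidden outright, and training on examples does not rule them out. Nishino et al. [10] studied a remedy called a *concurrent verifier* (CV). This module replaces forbidden outputs by permitted ones, so a requirement $c$ turns a hypothesis class $\mathcal H$ into a new class $\mathcal H_c$.

Their main theorem [10, Theorem 6.1] states that the usual multi-class margin bound holds for $\mathcal H_c$ with the complexity term of $\mathcal H$. Their proof follows the textbook argument [9, Theorem 9.2]. It introduces an auxiliary margin, symmetrizes, and removes the loss by Talagrand's lemma. It then splits the margin into two terms and decomposes each over the labels. The verifier is removed from both terms by a lemma on minima of function classes, which itself rests on Talagrand's lemma.

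We show that the loss need not be taken apart. On any one example, the losses of two hypotheses differ by at most a constant times their score difference *at a single label*. A verifier preserves this property, and one random sign attached to that label pays for the difference. The examples can therefore be exchanged, one at a time, for signed sums of the original scores.

The paper contributes three things. a) We prove [10, Theorem 6.1], with its exact constants, directly from McDiarmid's inequality. b) We observe that the proof gives a tighter complexity term, which can only decrease as the requirement becomes stricter and whose constant is optimal. c) We derive the structured prediction bounds [10, Theorem 6.4] from the same lemma. The inference time results and the local Rademacher bound in [10] are separate statements, which we do not treat.

## 2 Related Work

Multi-class margin bounds based on Rademacher complexity go back to Koltchinskii and Panchenko [3]. Bounds linear in the number of classes appear in [4, 6, 9]. For constrained outputs, Wang et al. [14] showed that subtracting a fixed penalty from the scores of forbidden labels leaves a doubly indexed Rademacher complexity unchanged. A later paper of Nishino et al. [11] concerns constraints imposed only at inference time.

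The closest work in technique is the vector contraction inequality of Maurer [5] and Cortes et al. [1], which [10] uses for structured prediction. It also gives the shortest earlier route that we know to the multi-class theorem. On that route, symmetrization costs a factor $2$, the Euclidean Lipschitz constant of the margin is $\sqrt2$, and vector contraction costs another $\sqrt2$. The last factor comes from Szarek's theorem on the best constant in Khintchine's inequality [13], and a weaker constant would not give the required product $4$. Foster and Rakhlin [2] prove a different contraction inequality, for the maximum norm, which involves worst-case complexities and logarithmic factors.

| Proof | Ingredients besides McDiarmid's inequality |
|---|---|
| Nishino et al. [10] | Ghost-sample symmetrization, Talagrand's lemma, the lemma on maxima and minima, a verifier lemma, an auxiliary margin, and two decompositions over labels |
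| Through [1, 5] | Ghost-sample symmetrization, a replacement argument, and the sharp Khintchine inequality |
| This paper | One replacement argument, proved in full |

Comparing two hypotheses and replacing one summand at a time is the method of Meir and Zhang [8], extended to vectors in [1, 5]. The first step of our Lemma A.1 is taken from that method. Symmetrizing one example at a time is familiar from sequential complexities [12], and the inequality $\max_j|a_j|\le\mathbb E|\sum_j\epsilon_ja_j|$ for random signs is classical. Our simplification consists of two changes. We run the replacement on the generalization gap itself, which removes the separate symmetrization. We also compare scores at one label, which removes Khintchine's inequality at no cost in the constant.

## 3 Preliminaries

We use the notation of [10]. Let $Z=\mathcal X\times\mathcal Y$ and $[K]=\{1,\dots,K\}$. The sample $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from a distribution $\mathcal D$ on $Z$. A hypothesis class $\mathcal H$ is a nonempty set of scoring functions $h:Z\to\mathbb R$. As usual, all functions and suprema that occur are assumed measurable.

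**Rademacher complexity:** The letter $\epsilon$, with any indices, denotes independent uniform signs in $\{\pm1\}$, independent of the examples. For a class $\mathcal G$ of real functions on $\mathcal X$, let
$$
R_m(\mathcal G):=\frac1m\,\mathbb E_S\,\mathbb E_\epsilon\sup_{g\in\mathcal G}\sum_{i=1}^m\epsilon_i\,g(x_i).
$$
The factor $1/m$ is absent from the displayed definition in [10], but it is used in the proofs there. Including it gives the stronger statement.

**McDiarmid's inequality [7]:** Suppose that $\Psi:Z^m\to\mathbb R$ changes by at most $B$ when one argument is changed. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\Psi(S)\le\mathbb E\,\Psi(S)+B\sqrt{\tfrac m2\log\tfrac1\delta}.
$$

## 4 Concurrent Verifier

A *requirement* is a function $c:Z\to\{0,1\}$. Label $y$ is *permitted* for $x$ if $c(x,y)=1$, and every input has at least one permitted label. Given a constant $M$, the verifier maps $h$ to
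$$
h_c(x,y):=\begin{cases}h(x,y)&\text{if }c(x,y)=1,\\-M&\text{if }c(x,y)=0.\end{cases}
$$
We write $\mathcal H_c:=\{h_c:h\in\mathcal H\}$. In applications, $-M$ lies below all scores, so the highest-scoring label is permitted. Theorems 5.1 and 5.3 hold for any fixed real $M$, because their proofs use only the identity
$$
h_c-g_c=c\cdot(h-g)\qquad(h,g\in\mathcal H).\tag{1}
$$

## 5 Learning Time Verification

When the requirement is known during training, the learner chooses from $\mathcal H_c$. This section states three bounds that hold uniformly over that class.

### 5.1 Multi-class Classification

Let $\mathcal Y=[K]$ with $K\ge2$. The margin and the generalization error of $h$ are
$$
\rho_h(x,y):=h(x,y)-\max_{j\ne y}h(x,j),\qquad L_{\mathcal D}(h):=\mathbb P_{z\sim\mathcal D}[\rho_h(z)\le0].
$$
For $\rho>0$, the function $\Phi_\rho(t):=\min(1,\max(0,1-t/\rho))$ is $1/\rho$-Lipschitz and is at least $\mathbf 1_{t\le0}$. Put
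$$
L_{S,\rho}(h):=\frac1m\sum_{i=1}^m\Phi_\rho(\rho_h(z_i)),\qquad
\Pi_1(\mathcal H):=\{x\mapsto h(x,j):j\in[K],\ h\in\mathcal H\}.
$$

**Theorem 5.1** (Theorem 6.1 of [10]). *Let $\mathcal H\subseteq\mathbb R^{\mathcal X\times[K]}$, let $c$ be any requirement, and let $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h_c\in\mathcal H_c$ satisfies*
$$
L_{\mathcal D}(h_c)\le L_{S,\rho}(h_c)+\frac{4K}{\rho}R_m(\Pi_1(\mathcal H))+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

Appendix A contains the whole proof. The theorem does not follow by applying the unconstrained bound to $\mathcal H_c$. For example, let $\mathcal H=\{0\}$ and $M>0$, and permit only label $1$. Then $\Pi_1(\mathcal H)$ has complexity zero, while $\Pi_1(\mathcal H_c)=\{0,-M\}$ has positive complexity. Our proof compares two hypotheses only at the same label, where $M$ cancels.

### 5.2 Tighter Bound Based on Permitted Labels

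By Eq. (1), forbidden labels need no random sign. This suggests the quantity
$$
R_m^c(\mathcal H):=\frac1m\,\mathbb E_S\,\mathbb E_\epsilon\sup_{h\in\mathcal H}\sum_{i=1}^m\sum_{j=1}^Kc(x_i,y_i)\,c(x_i,j)\,\epsilon_{ij}\,h(x_i,j).
$$
For $c\equiv1$, this is the doubly indexed complexity of [1, 5].

**Theorem 5.2.** *Suppose that all scores are at least $-M$. Then Theorem 5.1 holds with $\frac4\rho R^c_m(\mathcal H)$ as its complexity term, and the constant $4$ in this bound cannot be lowered. Moreover, if $c\le c'$ pointwise, then*
$$
R_m^c(\mathcal H)\le R_m^{c'}(\mathcal H)\le K\,R_m(\Pi_1(\mathcal H)).
$$

The proof is in Appendix B. A stricter requirement thus never raises the complexity term. It can still raise the empirical loss, by forbidding correct labels.

### 5.3 Analyses of Structured Prediction

We use the factor graph setting of [1, 10]. Each example $z=(x,y)$ comes with a finite nonempty set $F$ of factors, which may depend on the example. Each factor $f$ has a finite set $\mathcal Y_f$ of local assignments. The score of a candidate output $u$ decomposes as
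$$
h(x,u)=\sum_{f\in F}h_f(x,u_f),\qquad u_f\in\mathcal Y_f.
$$
Writing $F_i$ for the factors of $z_i$, the factor graph Rademacher complexity is
$$
R_m^G(\mathcal H):=\frac1m\,\mathbb E_S\,\mathbb E_\epsilon\sup_{h\in\mathcal H}\sum_{i=1}^m\sum_{f\in F_i}\sum_{v\in\mathcal Y_f}\sqrt{|F_i|}\;\epsilon_{i,f,v}\,h_f(x_i,v).
$$

Let $\mathsf L:\mathcal Y\times\mathcal Y\to[0,B]$ satisfy $\mathsf L(y,y)=0$. The error is now $L_{\mathcal D}(h):=\mathbb E\,\mathsf L(\mathsf h(x),y)$, where $\mathsf h(x)$ maximizes $h(x,\cdot)$. With $\Phi^*(t):=\min(B,\max(0,t))$, the two surrogate losses are
$$
\begin{aligned}
\ell^{\rm add}(h,z)&:=\Phi^*\Big(\max_{u\ne y}\Big[\mathsf L(u,y)-\frac{h(x,y)-h(x,u)}\rho\Big]\Big),\\
\ell^{\rm mult}(h,z)&:=\Phi^*\Big(\max_{u\ne y}\mathsf L(u,y)\Big[1-\frac{h(x,y)-h(x,u)}\rho\Big]\Big).
\end{aligned}
$$
For $\star\in\{\mathrm{add},\mathrm{mult}\}$, let $L^\star_{\mathcal D,\rho}$ and $L^\star_{S,\rho}$ be the expectation and the sample mean of $\ell^\star$. Set $\beta_{\rm add}:=1$ and $\beta_{\rm mult}:=B$.

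**Theorem 5.3** (Theorem 6.4 of [10]). *Let $c$ be any requirement, $\rho>0$, and $\delta\in(0,1)$. For each $\star\in\{\mathrm{add},\mathrm{mult}\}$, with probability at least $1-\delta$, every $h_c\in\mathcal H_c$ satisfies*
$$
L_{\mathcal D}(h_c)\le L^\star_{\mathcal D,\rho}(h_c)\le L^\star_{S,\rho}(h_c)+\frac{4\sqrt2\,\beta_\star}{\rho}R^G_m(\mathcal H)+B\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

The proof is in Appendix C. An output now carries one sign per factor, and the majority of these signs plays the role of the single sign used for Theorem 5.1.

## 6 Conclusion

A verifier never enlarges the difference between two hypotheses at any label. Together with one replacement argument and McDiarmid's inequality, this fact gives the multi-class and structured margin bounds of Nishino et al. with their original constants. In the multi-class case, it also shows that forbidden labels can be left out of the complexity term.

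## A Proof of Theorem 5.1

All three theorems rest on the following lemma.

**Lemma A.1.** *Let $\ell:\mathcal H\times Z\to[0,B]$. For each $z$, let $W_z(h)=\sum_j\epsilon_jw_j(h,z)$ be a finite sum with real coefficients $w_j(h,z)$. Suppose that*
$$
2\,|\ell(h,z)-\ell(g,z)|\le\mathbb E_\epsilon|W_z(h)-W_z(g)|\qquad\text{for all }h,g\in\mathcal H,\ z\in Z.\tag{2}
$$
*Then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$
\mathbb E_z\,\ell(h,z)\le\frac1m\sum_{i=1}^m\ell(h,z_i)+\frac1m\,\mathbb E_S\,\mathbb E_\epsilon\sup_{g\in\mathcal H}\sum_{i=1}^mW_{z_i}(g)+B\sqrt{\frac{\log(1/\delta)}{2m}},
$$
*where each of the $m$ terms $W_{z_i}$ uses its own independent signs.*

*Proof.* Regard $\ell_z:=\ell(\cdot,z)$, $\bar\ell:=\mathbb E_z\ell_z$, and $W_z$ as functions on $\mathcal H$, and take all suprema over $\mathcal H$. Subtracting $W_z(h_0)$ from $W_z$, for a fixed $h_0$, changes neither (2) nor the conclusion. After this subtraction every supremum below is bounded below, so its expectation exists (possibly $+\infty$) and may be computed in any order.

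*Two hypotheses.* Fix any function $A:\mathcal H\to\mathbb R$. For all $h,g\in\mathcal H$,
$$
A(h)+A(g)+|W_z(h)-W_z(g)|\le\sup(A+W_z)+\sup(A-W_z).
$$
To see this, evaluate $A+W_z$ at whichever of $h,g$ has the larger $W_z$, and $A-W_z$ at the other. Now average over the signs. Since $-W_z$ has the same law as $W_z$, Eq. (2) gives
$$
A(h)+A(g)+2\ell_z(h)-2\ell_z(g)\le2\,\mathbb E_\epsilon\sup(A+W_z).\tag{3}
$$

*One example.* Splitting $A$ into halves, we get
$$
\begin{aligned}
\mathbb E_z\sup(A+\bar\ell-\ell_z)
&\le\sup\big(\tfrac12A+\bar\ell\big)+\mathbb E_z\sup\big(\tfrac12A-\ell_z\big)\\
&\le\mathbb E_z\Big[\sup\big(\tfrac12A+\ell_z\big)+\sup\big(\tfrac12A-\ell_z\big)\Big]\\
&\le\mathbb E_z\,\mathbb E_\epsilon\sup(A+W_z).
\end{aligned}\tag{4}
$$
The second line uses $\sup\mathbb E\le\mathbb E\sup$. The third is (3), halved and maximized over $h$ and $g$.

*All examples.* For $i=1,\dots,m$ in turn, apply (4) conditionally with
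$$
A=\sum_{k<i}W_{z_k}+\sum_{k>i}(\bar\ell-\ell_{z_k}),
$$
which is independent of $z_i$ and its signs. Step $i$ replaces $\bar\ell-\ell_{z_i}$ by $W_{z_i}$, so
$$
\mathbb E\sup\sum_{i=1}^m(\bar\ell-\ell_{z_i})\le\mathbb E\sup\sum_{i=1}^mW_{z_i}.
$$
The supremum on the left changes by at most $B$ when one example changes. Apply McDiarmid's inequality to it and divide by $m$. ∎

*Proof of Theorem 5.1.* We apply Lemma A.1 with $B=1$ and, for $z=(x,y)$,
$$
\ell(h,z):=\Phi_\rho(\rho_{h_c}(z)),\qquad W_z(h):=\frac4\rho\sum_{j=1}^K\epsilon_j\,h(x,j).
$$
Fix $h,g,z$ and put $a_j:=h(x,j)-g(x,j)$. By (1), each of the two terms of the margin changes by at most $\max_j|a_j|$ when $h_c$ is replaced by $g_c$. Hence
$$
|\ell(h,z)-\ell(g,z)|\le\frac2\rho\max_j|a_j|.\tag{5}
$$
For every $j$,
$$
|a_j|=\Big|\mathbb E_\epsilon\Big[\epsilon_j\sum_k\epsilon_ka_k\Big]\Big|\le\mathbb E_\epsilon\Big|\sum_k\epsilon_ka_k\Big|.\tag{6}
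$$
Together, (5) and (6) give (2). The lemma now yields the theorem, because $L_{\mathcal D}(h_c)\le\mathbb E_z\ell(h,z)$ and
$$
\frac1m\,\mathbb E\sup_h\sum_{i=1}^m\sum_{j=1}^K\epsilon_{ij}h(x_i,j)\le\sum_{j=1}^K\frac1m\,\mathbb E\sup_h\sum_{i=1}^m\epsilon_{ij}h(x_i,j)\le K\,R_m(\Pi_1(\mathcal H)).\tag{7}
$$
∎

The theorem also holds if each $h$ has its own constant $M_h$, with $-M_h<h$ everywhere. In that case, use the pointwise limit of $\ell$ as $M\to\infty$, which inherits (5). This limit equals the margin loss of $h_c$ unless $y$ is the only permitted label. At such an example the limit is $0$, and $h_c$ has positive margin. So the limit lies between the 0-1 loss and the margin loss of $h_c$, and the same bound follows.

## B Proof of Theorem 5.2

*Proof.* Keep the loss $\ell$ from the proof of Theorem 5.1, and take
$$
W_z(h):=\frac4\rho\,c(x,y)\sum_{j=1}^Kc(x,j)\,\epsilon_j\,h(x,j).
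$$
If $c(x,y)=0$, then some other label is permitted and has score at least $-M$. Thus $\ell(h,z)=1$ for all $h$, and (2) is trivial. If $c(x,y)=1$, then by (1), inequalities (5) and (6) hold with $a_j:=c(x,j)(h(x,j)-g(x,j))$, which again gives (2). Lemma A.1 yields the bound.

Next, let $c\le c'$ and fix $S$. The sum defining $R^{c}_m$ is the expectation of the sum defining $R^{c'}_m$ over the signs that occur only in the latter. So $\sup\mathbb E\le\mathbb E\sup$ gives $R_m^c\le R_m^{c'}$. Comparing $c'$ with the constant requirement $1$ and using (7) gives $R_m^{c'}(\mathcal H)\le KR_m(\Pi_1(\mathcal H))$.

Finally, we show that $4$ is optimal. Let $\mathcal X=[m^2]$, let $\mathcal D$ be uniform on $\mathcal X\times\{1\}$, let $M=\rho$, and permit exactly labels $1$ and $2$. Let $\mathcal H=\{h^T:T\subseteq\mathcal X\}$, where
$$
h^T(x,1)=-h^T(x,2)=\tfrac\rho2\,\mathbf 1_{x\in T}
$$
and all other scores are $0$. Maximizing separately for each example gives
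$$
R^c_m(\mathcal H)\le\tfrac\rho2\,\mathbb E\max(0,\epsilon_1-\epsilon_2)=\tfrac\rho4.
$$
The margin of $h_c^T$ at $(x,1)$ is $\rho\,\mathbf 1_{x\in T}$. If $T$ is the set of sampled inputs, then $L_{S,\rho}(h^T_c)=0$ and $L_{\mathcal D}(h^T_c)\ge1-1/m$. A bound with a constant $\alpha\ge0$ in place of $4$ would therefore force
$$
1-\frac1m\le\frac\alpha4+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$
Letting $m\to\infty$ gives $\alpha\ge4$. ∎

## C Proof of Theorem 5.3

*Proof.* We begin with the first inequality. Let $u$ be the prediction of $h_c$ at $x$. If $u=y$, the loss is zero. Otherwise $h_c(x,u)\ge h_c(x,y)$, so the term of $u$ in either maximum is at least $\mathsf L(u,y)\in[0,B]$. In both cases $\mathsf L(u,y)\le\ell^\star(h_c,z)$, and we take expectations.

For the second inequality, fix $z=(x,y)$, let $n:=|F|$, and put
$$
X_z(h):=\sqrt n\sum_{f\in F}\sum_{v\in\mathcal Y_f}\epsilon_{f,v}\,h_f(x,v).
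$$
Since $\Phi^*$ is $1$-Lipschitz, Eq. (1) gives
$$
|\ell^\star(h_c,z)-\ell^\star(g_c,z)|\le\frac{2\beta_\star}{\rho}\max_u|h(x,u)-g(x,u)|.
$$
Hence Lemma A.1, with $\ell(h,z)=\ell^\star(h_c,z)$ and $W_z=(4\sqrt2\,\beta_\star/\rho)X_z$, proves the theorem once we show that every output $u$ satisfies
$$
|h(x,u)-g(x,u)|\le\sqrt2\;\mathbb E_\epsilon|X_z(h)-X_z(g)|.\tag{8}
$$

Fix $u$. Let $s:=1$ if $\sum_f\epsilon_{f,u_f}\ge0$, and $s:=-1$ otherwise. For $v\ne u_f$, independence gives $\mathbb E[s\,\epsilon_{f,v}]=0$. The correlation $p:=\mathbb E[s\,\epsilon_{f,u_f}]$ is the probability that flipping $\epsilon_{f,u_f}$ changes $s$. This happens exactly when the other $n-1$ signs sum to $0$ or $-1$. With $k:=\lfloor n/2\rfloor$, for either parity of $n$,
$$
p=4^{-k}\binom{2k}{k}=\prod_{j=1}^k\Big(1-\frac1{2j}\Big).
$$
If $n=1$, then $p=1$. If $n\ge2$, then $(1-\frac1{2j})^2\ge\frac{j-1}{j}$ gives
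$$
p^2\ge\frac14\prod_{j=2}^k\frac{j-1}j=\frac1{4k}\ge\frac1{2n}.
$$
In both cases $p\sqrt n\ge1/\sqrt2$. Therefore
$$
\begin{aligned}
\mathbb E_\epsilon|X_z(h)-X_z(g)|&\ge\big|\mathbb E_\epsilon[s\,(X_z(h)-X_z(g))]\big|\\
&=p\sqrt n\,|h(x,u)-g(x,u)|\ge\frac{|h(x,u)-g(x,u)|}{\sqrt2},
\end{aligned}
$$
which is (8). ∎
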